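# Tight Regret Bounds for Bayesian Selection of Fair Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that chooses among classifiers on a stream of cases must estimate their accuracy and their subgroup fairness from the same observations. Kher et al. (2026) proposed Thompson sampling with separate Beta posteriors for this task and bounded its regret under two conditions on the best classifier. We determine the worst-case regret of their algorithm up to a universal constant. With $N$ classifiers, fairness weight $\lambda$ and smallest subgroup probability $\pi_{\min}$, it is
$$\Theta\Big(\big(1+\lambda/\sqrt{\pi_{\min}}\big)\sqrt{NT\log N}\Big)$$
for $T\ge N\log N/\pi_{\min}$. The upper bound holds for every instance and horizon, so it removes both conditions and every factor of $\log T$. Their gap-dependent bound, in contrast, is false without a condition: a fixed two-arm instance can have regret $T^{1/2-\delta}$ for arbitrarily small $\delta>0$. Entering each classifier twice restores logarithmic regret on every instance.

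## 1 Introduction

An organization that compares classifiers while using them pays for every case it sends to an inferior one. When the comparison involves fairness as well as accuracy, this cost depends on how quickly subgroup behavior can be learned. A guarantee is most useful if it holds for arbitrary classifiers, because their behavior is what the organization does not yet know.

Consider a lender that tests several screening models. A run of wrongly rejected applicants from one group makes a good model look less accurate. The same applicants can also make it look less fair. A learner with separate beliefs about accuracy and fairness counts this unlucky run twice and may set the model aside for a long time.

Kher et al. (2026) model the selection problem as a multi-armed bandit and analyze Thompson sampling with such separate beliefs. Write $\Lambda=1+\lambda/\sqrt{\pi_{\min}}$. The sharpest gap-free form of their main theorem, given in their appendix, bounds the regret by
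$$C\sqrt{T\Big[N\Lambda^2\log T+\min\Big\{\tfrac{\lambda^2}{\pi_{\min}}(\log T)^{9/2},\ \Lambda^2(\log T)^{5/2}\Big\}\Big]}.\tag{1}$$
For $\lambda>0$, their proof imposes two *population conditions*. The accuracy and both subgroup rates of the best arm must lie in $[0.01,0.99]$. That arm must also satisfy an *information condition*: every misleading history must be at least as rare, on the exponential scale, as the optimistic draw needed to recover from it. The second condition excludes harmful double counting by assumption.

We analyze the same algorithm without either condition. Our contributions are as follows.

- We prove the bound $C\Lambda\sqrt{NT\log N}$ for all instances.
- We prove a matching lower bound for the algorithm, and a lower bound $c\Lambda\sqrt{NT}$ for every policy.
- We show that every arm below the runner-up is selected only logarithmically often. Running two copies of each arm therefore gives logarithmic regret on every instance.
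- We show that the runner-up can be selected polynomially often, so the information condition cannot be dropped from the earlier gap-dependent bound.

## 2 Related Work

Our results draw on worst-case analyses of Thompson sampling and on work about samplers whose posterior does not match the data.

**Online Selection of Fair Classifiers.** The model and algorithm are those of Kher et al. (2026), which is the closest work. We also use three ideas from their proof. The product likelihood costs at most twice the joint relative entropy. A utility margin can be exploited by interpolation. The waiting cost of the best arm can be charged once to a group of competitors. Our analysis differs in that it controls the factor two directly.

**Worst-Case Regret of Thompson Sampling.** For scalar rewards, Agrawal and Goyal (2017) prove $O(\sqrt{NT\log T})$ regret with Beta priors, and matching bounds of order $\sqrt{NT\log N}$ with Gaussian priors. We use their exchange argument. Jin et al. (2022) obtain $O(\sqrt{NT\log N})$ with Beta posteriors, along with gap-dependent bounds involving $\log(T\Delta^2)$. Our upper bound is therefore known when $\lambda=0$ and costs are equal.

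For vector rewards, Durand and Gagné (2017) analyze Gaussian sampling under a bound on the noise variance. Riou and Honda (2020) and Chang (2026) use Dirichlet posteriors to obtain asymptotic optimality for means and for risk functionals, respectively. None of these results covers separate Beta posteriors fed with dependent observations.

**Misspecified Bandit Algorithms.** Fan and Glynn (2021) show that unlucky early observations of the best arm produce heavy regret tails, and polynomial regret under misspecification. Their tail exponents add over the arms better than a given arm, a principle that also underlies our bound for arms below the runner-up. For two Gaussian arms of variance $\sigma^2$, Guo et al. (2026) show that Thompson sampling with variance parameter $\theta<\sigma^2$ has regret exponent $1-\theta/\sigma^2$. Double counting resembles the borderline case $\theta=\sigma^2/2$. An exponent calculation does not decide whether a uniform $O(\sqrt T)$ bound holds there.

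## 3 Problem Statement

There are $N\ge2$ arms, all available in every round. Cases are IID. Each has a group $S\in\{0,1\}$, a label $Y\in\{0,1\}$, and a prediction $Z_a\in\{0,1\}$ from each arm $a$. Their joint law is arbitrary, except that $\pi_s=\mathbb P(S=s)>0$. Let $\pi_{\min}=\min_s\pi_s$.

Given $\lambda\ge0$ and known costs $c_a\ge0$, define
$$\rho_a=\mathbb P(Z_a=Y),\qquad \mu_{a,s}=\mathbb P(Z_a=1\mid S=s),$$
$$g_a=|\mu_{a,0}-\mu_{a,1}|,\qquad U_a=\rho_a-\lambda g_a-c_a .$$
For the analysis, order the arms so that $U_1\ge U_2\ge\dots\ge U_N$, and let $\Delta_a=U_1-U_a$. Thus $\Delta_2=0$ when the best arm is not unique.

In round $t$, a *policy* selects an arm $A_t$ using earlier observations and its own randomness. It then observes $(S,Z_{A_t},Y)$ for a fresh case, without delay. If $K_a(T)$ counts the selections of arm $a$, the regret is $R_\lambda(T)=\sum_a\Delta_aK_a(T)$.

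Throughout, $C$ and $c$ are positive universal constants whose values may change. We write $x\asymp y$ for $cy\le x\le Cy$, and set
$$\Lambda=1+\frac{\lambda}{\sqrt{\pi_{\min}}},\qquad \mathcal L(\epsilon)=\frac{\Lambda^2}{\epsilon^2}\log\Big(e+\frac{T\epsilon^2}{\Lambda^2}\Big).$$

## 4 Technical Approach: Bayesian Bandits

> **Algorithm 1** (Kher et al., 2026). Give $\rho_a,\mu_{a,0},\mu_{a,1}$ independent $\mathrm{Beta}(1,1)$ priors for every arm. In each round:
>
> 1. Draw all $\tilde\rho_a,\tilde\mu_{a,0},\tilde\mu_{a,1}$ independently from their posteriors.
> 2. Select the arm $a$ that maximizes $\tilde U_a=\tilde\rho_a-\lambda|\tilde\mu_{a,0}-\tilde\mu_{a,1}|-c_a$.
> 3. Observe $(S,Z_a,Y)$. Update the posterior of $\mu_{a,S}$ with $Z_a$, and that of $\rho_a$ with $\mathbb 1\{Z_a=Y\}$.

**Two copies of each arm.** We also consider Algorithm 1 run on a list of $2N$ arms in which every classifier appears twice. Each copy has its own posteriors, updated only when that copy is selected. There is still one query per round.

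## 5 Theoretical Results

**Theorem 1 (Regret Bound without Population Conditions).** For every instance and every $T\ge1$, Algorithm 1 satisfies the gap-free bound
$$\mathbb E[R_\lambda(T)]\le C\Big(1+\frac{\lambda}{\sqrt{\pi_{\min}}}\Big)\sqrt{NT\log N}.\tag{2}$$
It also satisfies the gap-dependent bound
$$\mathbb E[R_\lambda(T)]\le C\sum_{a:\Delta_a>0}\frac{\Lambda^2}{\Delta_a}\log\Big(e+\frac{T\Delta_a^2}{\Lambda^2}\Big)+C\Lambda\sqrt T\,\mathbb 1\{\Delta_2>0\}.\tag{3}$$
Moreover, $\mathbb E[K_a(T)]\le C\mathcal L(U_2-U_a)$ for every arm with $U_a<U_2$.

Compared with (1), bound (2) has no additional anti-concentration term and replaces $\log T$ by $\log N$. For a fixed number of arms it is $O(\Lambda\sqrt T)$. It allows constant predictors, perfectly accurate classifiers, and any dependence between correctness and predictions.

With two copies of each arm, $\Delta_2=0$. Theorem 1 then gives the following.

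**Corollary 2 (Logarithmic Regret with Two Copies).** On every instance, the two-copy algorithm satisfies (2) and
$$\mathbb E[R_\lambda(T)]\le C\sum_{a:\Delta_a>0}\frac{\Lambda^2}{\Delta_a}\log\Big(e+\frac{T\Delta_a^2}{\Lambda^2}\Big).$$

This has neither the population conditions nor the higher powers of $\log T$ in the gap-dependent bound of Kher et al.

*Proof sketch* (full proof in Appendices A.1–A.3). Let $W$ be the sum, over all sample sizes, of the odds against a draw of an arm reaching its true utility minus $\epsilon$. The main step is the tail bound
$$\mathbb P(W\ge w)\le \frac{C\Lambda}{\epsilon\sqrt w}.$$
Each term of $W$ is at most an accuracy factor times a fairness factor. A weighted arithmetic–geometric mean inequality replaces this product by two squares, after which their dependence is irrelevant.

We control the accuracy squares through binomial $p$-values. We cover the fairness squares by likelihood-ratio martingales whose alternatives lie near a line, so that estimating two subgroup rates costs no more than estimating their difference. Suitable weights make the contributions of dyadic ranges of sample sizes summable. Finally, an arm below the runner-up is overplayed only if two independent sums $W$ are large, and that event has a tail of order $1/w$.

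**Theorem 3 (Matching Lower Bounds).** Fix $N\ge2$, $\lambda\ge0$, $\pi_{\min}\in(0,1/2]$ and $T\ge N\log N/\pi_{\min}$.

1. Every policy has $\mathbb E[R_\lambda(T)]\ge c\Lambda\sqrt{NT}$ on some instance with zero costs.
2. Algorithm 1 has $\mathbb E[R_\lambda(T)]\ge c\Lambda\sqrt{NT\log N}$ on some instance with zero costs.

In this range, (2) is therefore tight in all four parameters, and no policy improves on it by more than a factor $C\sqrt{\log N}$.

*Proof sketch* (full proof in Appendix A.4). The first part is the usual testing argument. For the second, a change of measure transfers our bound on $W$ to a threshold above the best utility. Some suboptimal arm then draws above that threshold in most rounds.

**Theorem 4 (Polynomial Regret on a Fixed Instance).** For every $\delta>0$ there is an instance with $N=2$, $\lambda=1$, $\pi_{\min}=1/2$, zero costs and $\rho_1=\mu_{1,0}=\mu_{1,1}=1/2$ on which Algorithm 1 has $\mathbb E[R_\lambda(T)]\ge T^{1/2-\delta}$ for all sufficiently large $T$.

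The exponent $1/2$ in (3) thus cannot be lowered, even with an instance-dependent constant. The theorem is consistent with the appendix of Kher et al., where the information condition is imposed. It shows that their gap-dependent bound fails without that condition.

*Proof sketch* (full proof in Appendix A.5). The best arm starts with $n$ errors with probability $2^{-n}$. Its chance of a competitive draw is then roughly $4^{-n}$.

## 6 Discussion and Conclusion

Separate accuracy and fairness posteriors can destroy logarithmic regret, but they preserve the usual worst-case rate of Thompson sampling.

Our results have several **limitations**. They concern demographic parity with two groups, binary predictions and immediate feedback. We have not optimized constants or evaluated the two-copy algorithm empirically. On a fixed instance that satisfies the conditions of Kher et al., their polylogarithmic bound for the single-copy algorithm is eventually smaller than the $\sqrt T$ term in (3). Natural directions for **future work** are delayed labels, more groups, and fairness measures that condition on the label.

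## Appendix A Regret Bound Proofs for Thompson Sampling

The selected arm does not depend on the current case. We may therefore generate independent IID streams of triples $(S,Z_a,Y)$, one for each arm, and reveal the $n$th entry at that arm's $n$th selection. Let $\Pi_{a,n}$ be the product posterior after the first $n$ entries.

For a random variable $W\ge0$ and a real $T>0$, write $[W]_T=\mathbb E\min\{T,W\}$. This quantity is monotone and countably subadditive in $W$. It satisfies $[bW]_T=b[W]_{T/b}$ for $b>0$.

### A.1 Regret Bound without Population Conditions (Theorem 1)

The proof has three parts.

1. Bound the rounds in which every draw is low, using the waiting sum of one good arm or of two.
2. Bound the rounds in which the selected arm's draw is too high.
3. Add the two bounds and apply a gap cutoff.

An arm with $c_a-c_1>1+\lambda$ is never selected. Every other arm has $\Delta_a\le2(1+\lambda)\le2\Lambda$, so we only need to count selections of arms with such gaps.

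**1. Exchange inequality.** Call a round *$y$-low* if every sampled utility is below $y$. Define
$$O_{a,n}(y)=\frac1{\Pi_{a,n}(\tilde U_a\ge y)}-1,\qquad W_a(y)=\sum_{n\ge0}O_{a,n}(y).$$
For every arm $a$ and every $n$,
$$\mathbb E\big[\#\{y\text{-low rounds begun with }n\text{ observations of }a\}\mid\text{streams}\big]\le O_{a,n}(y).\tag{4}$$
To see this, condition on the streams and the past. Let $p=\Pi_{a,n}(\tilde U_a\ge y)$, and let $q$ be the probability that all other draws are below $y$. The round is low with probability $(1-p)q$, while $a$ is selected with probability at least $pq$. Arm $a$ is selected at most once while it has $n$ observations. Summing over rounds proves (4).

**2. Waiting sums.** The following estimate is proved in Appendix A.3.

**Lemma A.1 (Anti-concentration).** For every arm, $0<\epsilon\le2\Lambda$, $y\le U_a-\epsilon$ and real $T>0$,
$$[W_a(y)]_T\le C\Lambda\sqrt T/\epsilon .$$
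In particular, $\mathbb P(W_a(y)\ge w)\le C\Lambda/(\epsilon\sqrt w)$ for all $w>0$.

Let $\mathrm{Low}(y)$ count the $y$-low rounds up to $T$. By (4), its conditional expectation given the streams is at most $\min\{T,W_1(y),W_2(y)\}$. Hence
$$\mathbb E\,\mathrm{Low}(U_1-\epsilon)\le C\Lambda\sqrt T/\epsilon.\tag{5}$$
The variables $W_1(y)$ and $W_2(y)$ depend on different streams and are independent. Therefore
$$\mathbb E\,\mathrm{Low}(U_2-\epsilon)\le\int_0^T\min\Big\{1,\frac{C\Lambda^2}{\epsilon^2w}\Big\}\,dw\le C\mathcal L(\epsilon).\tag{6}$$

**3. Optimistic draws.** Define the box
$$\mathcal B_a(r)=\big\{|\tilde\rho_a-\rho_a|\le r,\ \ |\tilde\mu_{a,s}-\mu_{a,s}|\le r/\sqrt{\pi_s}\ \text{ for }s=0,1\big\}.$$
On this box, $|\tilde U_a-U_a|\le2\Lambda r$. Lemma A.4 below gives $\mathbb E\,\Pi_{a,n}(\mathcal B_a(r)^c)\le Ce^{-cnr^2}$.

Fix $0<\epsilon\le2\Lambda$, and put $\nu=\Lambda^2/\epsilon^2\ge1/4$ and $b_n=\Pi_{a,n}(\tilde U_a\ge U_a+\epsilon)$. Taking $r=\epsilon/(3\Lambda)$ gives $\mathbb Eb_n\le Ce^{-cn/\nu}$. Each count $n$ with $b_n>\nu/T$ accounts for at most one selection. Rounds at the other counts produce at most $\nu$ such draws in expectation. By Markov's inequality,
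$$\mathbb E\sum_{t\le T}\mathbb 1\{A_t=a,\ \tilde U_a\ge U_a+\epsilon\}\le\nu+\sum_{n\ge0}\min\Big\{1,\frac{CT}{\nu}e^{-cn/\nu}\Big\}\le C\mathcal L(\epsilon).\tag{7}$$

**4. Arms below the runner-up.** Suppose $U_a<U_2$, and put $\epsilon=(U_2-U_a)/2$. A selection of $a$ either is counted in (7) or occurs in a $(U_2-\epsilon)$-low round. Since $\mathcal L(\epsilon)\le4\mathcal L(2\epsilon)$, bounds (6) and (7) give $\mathbb E[K_a(T)]\le C\mathcal L(U_2-U_a)$.

**5. Combination.** The function $\epsilon\mathcal L(\epsilon)$ is decreasing, and so is $\mathcal L$. If $\Delta_a>0$ and $\Delta_a\ge2\Delta_2$, Step 4 gives $\mathbb E[K_a(T)]\le C\mathcal L(\Delta_a)$.

The remaining suboptimal arms have $0<\Delta_2\le\Delta_a<2\Delta_2$. A selection of such an arm either is counted in (7) with $\epsilon=\Delta_a/2$ or occurs in a $(U_1-\Delta_2/2)$-low round. By (5), the selections of the second kind cost at most $C\Lambda\sqrt T$ in total.

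Consequently, for every $\delta\ge0$,
$$\mathbb E[R_\lambda(T)]\le T\delta+C\sum_{a:\Delta_a>\delta}\Delta_a\mathcal L(\Delta_a)+C\Lambda\sqrt T\,\mathbb 1\{\Delta_2>0\}.$$
Taking $\delta=0$ proves (3). Taking $\delta=\Lambda\sqrt{N\log N/T}$ and bounding the sum by $N\delta\mathcal L(\delta)$ proves (2). ∎

### A.2 Auxiliary Estimates

Fix one arm and drop its index. Let $m$ range over $1,2,4,\dots$, and put $I_m=\{m,\dots,2m-1\}$. Write $D$ for relative entropy and $d$ for its Bernoulli version. We use Pinsker's inequality and the standard bounds
$$\|\sqrt Q-\sqrt P\|_2^2\le D(Q\|P)\le\sum_i\frac{(Q(i)-P(i))^2}{P(i)}.\tag{8}$$
We also use two classical results. By Ville's inequality, a nonnegative supermartingale starting at 1 ever reaches $b$ with probability at most $1/b$. By Prékopa (1973), marginals of log-concave functions are log-concave.

Among the first $n$ observations, let $N_s$ be the group counts and $\hat\rho,\hat\mu_s$ the empirical means. Set $\hat\mu_s=\mu_s$ if $N_s=0$. With $G_n=n\,d(N_1/n,\pi_1)$, inequality (8) gives
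$$(\sqrt{N_s}-\sqrt{n\pi_s})^2\le G_n,\qquad N_s\le2n\pi_s+2G_n,\qquad n\pi_s\le2N_s+2G_n.\tag{9}$$

After $n$ Bernoulli trials with empirical mean $\hat x$, the Beta posterior has the log-concave density $\hat f e^{-n\,d(\hat x,x)}$, where $\hat f$ is its maximum. Its variance is at most $\hat x(1-\hat x)/(n+1)+(n+1)^{-2}$. Chebyshev's inequality therefore gives
$$\frac1{\hat f}\le C\bigg(\sqrt{\frac{\hat x(1-\hat x)}{n+1}}+\frac1{n+1}\bigg).\tag{10}$$
Its mass above $x$ equals $\mathbb P(\mathrm{Bin}(n+1,x)\le n\hat x)$. By Hoeffding's inequality and symmetry, its mass outside $[\hat x-t,\hat x+t]$ is at most $2e^{-2nt^2}$.

**Lemma A.2 (From density to mass).** A log-concave density $f$ on $\mathbb R$ gives $[x-r,x+r]$ mass at least $\frac12\min\{1,rf(x)\}$.

*Proof.* If $f(x+r)$ or $f(x-r)$ is at least $f(x)/2$, then $f\ge f(x)/2$ on a subinterval of length $r$. Otherwise, log-concavity gives $f(t+r)\le f(t)/2$ for all $t\ge x$. At least half the mass to the right of $x$ then lies within distance $r$, and the same holds on the left. ∎

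For IID observations from a law $P$ on a finite alphabet, let $Q_n$ be the empirical law and $X_n=nD(Q_n\|P)$. For a fixed law $q$, the likelihood ratio of $q$ to $P$ is the nonnegative supermartingale
$$M_n^q=\exp\big(X_n-nD(Q_n\|q)\big).$$

**Lemma A.3 (Maximal inequality).** On an alphabet of at most eight letters, for $x\ge0$,
$$\mathbb P\Big(\max_{n\in I_m}X_n\ge x\Big)\le C(1+x)^4e^{-x}.$$
On two letters, $(1+x)^4$ can be replaced by $(1+x)^{1/2}$.

*Proof.* Put $j_i=\lceil\sqrt{mQ_n(i)}\rceil$ and $q(i)=j_i^2/\|j\|_2^2$. Since $\sqrt m\le\|j\|_2\le\sqrt m+3$, we have $Q_n\le16q$ and $\|\sqrt{Q_n}-\sqrt q\|_2\le6/\sqrt m$. By (8), $D(Q_n\|q)\le C/m$, so $M_n^q\ge ce^{X_n}$.

If $X_n\in[y,y+1)$, then $\sqrt{mQ_n}$ lies within $\sqrt{y+1}$ of $\sqrt{mP}$. This leaves at most $C(1+y)^4$ possible vectors $j$. On two letters the point lies on a circular arc of length at most $C\sqrt{1+y}$, which leaves at most $C\sqrt{1+y}$ vectors. Apply Ville's inequality to each corresponding $q$, and sum over $y=x,x+1,\dots$. ∎

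**Lemma A.4 (Posterior concentration).** Let $X_n$ refer to the triples $(S,Z,Y)$. If $nr^2\ge8X_n$, then $\Pi_n(\mathcal B(r)^c)\le6e^{-nr^2/8}$. Moreover, $\mathbb E\,\Pi_n(\mathcal B(r)^c)\le Ce^{-cnr^2}$ for all $n\ge0$ and $r>0$.

*Proof.* We may assume $n\ge1$. The constraint on $\tilde\mu_s$ is vacuous if $r^2\ge\pi_s$. Otherwise $G_n\le X_n\le n\pi_s/8$, and (9) gives $N_s\ge n\pi_s/4$.

Since $N_sd(\hat\mu_s,\mu_s)\le X_n$, Pinsker's inequality gives $|\hat\mu_s-\mu_s|\le r/(2\sqrt{\pi_s})$. The constraint therefore fails with posterior probability at most $2e^{-nr^2/8}$. The same argument applies to accuracy, with $n$ and 1 in place of $N_s$ and $\pi_s$. The last assertion follows from Lemma A.3. ∎

The next lemma is an elementary relative of the weak-type inequality for martingale square functions (Burkholder, 1966).

**Lemma A.5 (Sums of squared likelihood ratios).** Let $h^2=\frac12\|\sqrt q-\sqrt P\|_2^2$. For all $T>0$,
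$$\Big[\sum_{n\in I_m}(M_n^q)^2\Big]_T\le C\sqrt T\min\{\sqrt m,1/h\}.$$

*Proof.* Write $M_n=M_n^q$. For any $b>0$, Ville's inequality bounds the left side by
$$T/b+\mathbb E\sum_{n\in I_m}M_n^2\,\mathbb 1\{M_n\le b\}.$$
The expectation is at most $mb$, because $\mathbb EM_n\le1$.

If $h>0$, the expectation is also at most $Cb/h^2$. Indeed, the process enters $(x,2x]$ with probability at most $1/x$. Restarting at its first entry, the expected number of visits is at most
$$\sum_{i\ge0}\mathbb P(M_i>1/2)\le\sqrt2\sum_{i\ge0}\mathbb E\sqrt{M_i}=\sqrt2\sum_{i\ge0}(1-h^2)^i=\sqrt2/h^2 .$$
This range of values thus contributes at most $Cx/h^2$, and we sum over $x=b/2,b/4,\dots$. Optimizing over $b$ completes the proof. ∎

### A.3 Proof of Lemma A.1

Put $\kappa=\epsilon/(2\Lambda)\le1$ and $\eta=2\kappa/\sqrt{\pi_{\min}}$. Define
$$p_n^{\rm acc}=\Pi_n(\tilde\rho\ge\rho-2\kappa),\qquad B_n=\frac1{\Pi_n(|\tilde\mu_0-\tilde\mu_1|\le g+\eta)},\qquad p_n=\frac{p_n^{\rm acc}}{B_n}.$$
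The two events are independent under $\Pi_n$, and together they imply $\tilde U\ge U-\epsilon$. It suffices to prove
$$\Big[\sum_{n\ge0}(1/p_n-1)\Big]_T\le C\sqrt T/\kappa.\tag{11}$$

Let $k$ be the number of correct predictions among the first $n$, and let $\rho'=\max\{0,\rho-\kappa\}$. Let $F_n$ be the $\mathrm{Bin}(n,\rho')$ distribution function evaluated at $k$. It is at least the $\mathrm{Bin}(n,\rho)$ distribution function at $k$, so
$$\mathbb P(F_n\le t)\le t\quad(t>0),\qquad\mathbb E[1/F_n]\le n+1.\tag{12}$$

The draw $\tilde\rho$ is distributed as a product of independent $\mathrm{Beta}(k+1,n-k)$ and $\mathrm{Beta}(n+1,1)$ variables, where the first equals 1 if $k=n$. The first is at least $\rho'$ with probability $F_n$. Requiring the second to be at least $1-\kappa$ gives
$$p_n^{\rm acc}\ge\big(1-(1-\kappa)^{n+1}\big)F_n.\tag{13}$$

**Lemma A.6 (Accuracy factor).** Let $m\le4\kappa^{-2}$, $T>0$, $\ell=\log(e+T/m)$ and $u=\kappa\sqrt{m\ell}$. Then
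$$\Big[\sum_{n\in I_m}F_n^{-2}\Big]_T\le\frac{C\sqrt T}{\kappa}\,\frac{u}{(1+u)^3}.$$

*Proof.* Let $\Phi$ be the standard normal distribution function. The theorem of Zubkov and Serov (2013) gives, for $1\le k<n$ and $0<p<1$,
$$\mathbb P(\mathrm{Bin}(n,p)\le k)\ge\Phi\Big(\operatorname{sgn}(k/n-p)\sqrt{2n\,d(k/n,p)}\Big).$$
The inequality is trivial for $k=n$. For $k=0$ it follows from $\Phi(-z)\le e^{-z^2/2}$.

For $b>0$, put $\ell_b=\log(e+b)$. We claim that
$$\mathbb P\Big(\min_{n\in I_m}F_n\le1/b\Big)\le\frac{C\ell_b}{b}\,e^{-c\kappa\sqrt{m\ell_b}}.\tag{14}$$
This is trivial for $b\le4$, since $\kappa\sqrt m\le2$. For $b>4$, define $z$ by $\Phi(-z)=1/b$. Then $z^2\asymp\ell_b$ and $e^{-z^2/2}\le Cz/b$.

If $F_n\le1/b$, the cited inequality gives $\hat\rho<\rho'=\rho-\kappa$ and $\sqrt{2n\,d(\hat\rho,\rho')}\ge z$. The function $t\mapsto d(\hat\rho,t)$ vanishes at $\hat\rho$, increases after it, and has second derivative at least 1. Hence $(\partial_td)^2\ge2d$, so $\sqrt{2d(\hat\rho,t)}$ has slope at least 1 for $t>\hat\rho$. It follows that
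$$\sqrt{2n\,d(\hat\rho,\rho)}\ge z+\kappa\sqrt m .$$
By the two-letter case of Lemma A.3, this occurs for some $n\in I_m$ with probability at most $Cze^{-z^2/2-z\kappa\sqrt m}$. This proves (14).

By (12), $\mathbb E[F_n^{-2}\mathbb 1\{F_n>1/b\}]\le2b$. The quantity in the lemma is therefore at most $T$ times the probability in (14), plus $2mb$. Take $b=\sqrt{T\ell/m}\,(1+u)^{-3}$. Since $u\le2\sqrt\ell$, we have $\ell_b\asymp\ell$. Both terms are then at most $C\sqrt{Tm\ell}\,(1+u)^{-3}$. ∎

**Lemma A.7 (Fairness factor).** For $m\le4\kappa^{-2}$ and $T>0$,
$$\Big[\sum_{n\in I_m}B_n^2\Big]_T\le C\sqrt T/\kappa .$$

*Proof.* In this proof, $P$, $Q_n$ and $X_n$ refer only to the pairs $(S,Z)$, so that
$$X_n=G_n+\sum_sN_s\,d(\hat\mu_s,\mu_s).$$
Write $m_s=m\pi_s$, $v_s=\mu_s(1-\mu_s)$ and $\hat v_s=\hat\mu_s(1-\hat\mu_s)$.

**1. Moving away from the boundary.** Form a law $P'$ as follows. First add mass $\pi_s/(2m)$ to each point $(s,z)$. Then add total mass $1/m$ to the two points of the smaller group, divided so as to minimize the resulting gap $|\mu_0-\mu_1|$. Finally divide by $1+2/m$.

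Neither addition increases the gap. With $\eta$ kept fixed, defining $B_n$ with the new gap can only increase $B_n$. Also $P\le(1+2/m)P'$, so the likelihood ratio on $2m$ observations is at most $e^4$. We may therefore work under $P'$, and we drop the prime. The group probabilities have decreased by at most a factor 3, and now $m_s\ge1/3$ and $v_s>0$.

Both points of the originally larger group have mass at least $1/(12m)$. Suppose the other group has strictly smaller $v_s$. Then the two rates differ, so all of the second addition went to the point that moves its rate toward the other rate. That is its lighter point, which thus has mass at least $1/(3m)$.

In either case, some group minimizing $v_s$ has $m_sv_s\ge1/24$. Hence
$$\sigma:=\min_s\sqrt{\frac{v_s}{24m_s}}\le\min_sv_s.\tag{15}$$
Relabel the groups so that $s=1$ attains the minimum defining $\sigma$.

**2. A lower bound on the posterior density of the difference.** Put $\delta=\mu_0-\mu_1$ and
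$$e_i=\frac{Z_i-\mu_{S_i}}{v_{S_i}},\qquad\xi_s=\sum_{i\le n:\,S_i=s}e_i,\qquad\Gamma=\sigma^2\sum_{i\le n}e_i^2 .$$
Consider the convex set of small displacements that do not increase the gap,
$$\mathcal V=\{w\in\mathbb R^2:\ \|w\|_\infty\le\sigma,\ |\delta+w_0-w_1|\le|\delta|\}.$$
Let $\Xi=\max_{w\in\mathcal V}w\cdot\xi$ and $\Psi_n=G_n+\Xi$. We claim that
$$\sigma|\xi_0+\xi_1|\le\Psi_n,\qquad\Gamma\le1+\Psi_n.\tag{16}$$

The first inequality holds because $\pm(\sigma,\sigma)\in\mathcal V$. For the second, put $\chi_s=1/\mu_s-1/(1-\mu_s)$. Direct calculation gives $e_i^2=1/v_{S_i}+\chi_{S_i}e_i$ and
$$\chi_0-\chi_1=-\delta\Big(\frac1{\mu_0\mu_1}+\frac1{(1-\mu_0)(1-\mu_1)}\Big).$$
By (15), $|\sigma^2\chi_s|\le\sigma$, and $\sigma^2(\chi_0-\chi_1)=-t\delta$ for some $t\in[0,2]$. Thus $\sigma^2\chi\in\mathcal V$. Inequality (9) gives $N_s/m_s\le4+6G_n$, so
$$\Gamma=\sum_s\frac{\sigma^2N_s}{v_s}+\sigma^2\chi\cdot\xi\le\sum_s\frac{N_s}{24m_s}+\Xi\le1+\Psi_n .$$

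Let $f$ be the posterior density of $(\tilde\mu_0,\tilde\mu_1)$, and let $\hat f_0,\hat f_1$ be the maxima of its factors. Then $f(\mu)=\hat f_0\hat f_1e^{G_n-X_n}$. We have $|e_i|\le1/\sigma$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For $\|w\|_\infty\le\sigma/2$, it follows that
$$\frac{f(\mu+w)}{f(\mu)}=\prod_{i\le n}(1+w_{S_i}e_i)\ge\exp\Big(w\cdot\xi-\frac{\|w\|_\infty^2}{\sigma^2}\Gamma\Big).$$

Let $w^*$ attain $\Xi$. Take $w=w^*/4+(t,t)$, where $t$ runs over $[0,\sigma/8]$ if $\xi_0+\xi_1\ge0$ and over $[-\sigma/8,0]$ otherwise. The exponent above is then at least $\Xi/4-\frac9{64}(1+\Psi_n)$. Hence
$$f(\mu+w)\ge c\hat f_0\hat f_1e^{-X_n+\Psi_n/10}.$$
All these points $\mu+w$ have the same coordinate difference $\delta'$, and $|\delta'|\le|\delta|$. Integrating over $t$ shows that the density of $\tilde\mu_0-\tilde\mu_1$ at $\delta'$ is at least $c/H_n$, where
$$H_n=\frac{e^{X_n-\Psi_n/10}}{\sigma\hat f_0\hat f_1}.$$

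That density is log-concave, so Lemma A.2 gives $B_n\le2+CH_n/\eta$. Since $\sqrt m\le2/\kappa$ and $\eta\sqrt{\pi_0}\ge\kappa$, it remains to prove, for all $T>0$,
$$\Big[\sum_{n\in I_m}H_n^2\Big]_T\le C\sqrt{T/\pi_0}.\tag{17}$$
This is trivial if $T\pi_0<1$. Assume otherwise, and put $L=\log(eT\pi_0)\ge1$.

**3. Covering by fixed alternatives.** Let $\theta(x)=\arcsin\sqrt x$. For $t=|\theta(x)-\theta(y)|$, we have $|x-y|=\sin t\,\sin(\theta(x)+\theta(y))$. This identity and (8) give
$$|x-y|\asymp t\sqrt{x(1-x)}+t^2,\qquad d(x,y)\ge ct^2.\tag{18}$$
For $b\ge1/3$, let $\mathcal J(b)$ partition $[0,1]$ into $\lceil\sqrt b\rceil$ intervals with equal increments of $\theta$. Let $q_J$ be the midpoint of $J$ on the $\theta$ scale, so that $q_J(1-q_J)\ge c/b$. For $x\in J$, (18) and (8) give
$$|J|\asymp\sqrt{x(1-x)/b}+1/b,\qquad d(x,q_J)\le C/b.\tag{19}$$

Fix an integer $\psi\ge1$, and consider a sample of size $n\in I_m$ with $\psi-1\le\Psi_n<\psi$. For the rest of this proof, $x\lesssim y$ means $x\le C\psi^Cy$. By (9),
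$$N_s\le C\psi m_s,\qquad m_s\le2\psi(N_s+1),\qquad\Big|\frac mnN_s-m_s\Big|\lesssim\sqrt{m_s}.\tag{20}$$

The *cell* of the sample is the triple
$$(J,J_0,J_1)\in\mathcal J(m)\times\mathcal J(\psi m_0)\times\mathcal J(\psi m_1)$$
containing $(N_1/n,\hat\mu_0,\hat\mu_1)$. Since $G_n<\psi$, (18) leaves at most $C\sqrt\psi$ possibilities for $J$.

Let $q$ be the law of $(S,Z)$ whose three parameters are the midpoints of the cell. The chain rule, (19) and (20) give $nD(Q_n\|q)\le C$. Also $1/\hat f_s\lesssim|J_s|$, by (10), (19) and (20). Therefore
$$H_n\lesssim e^{-\psi/10}\frac{|J_0||J_1|}{\sigma}\,e^{X_n},\qquad e^{X_n}\le CM_n^q.\tag{21}$$

**4. The cells lie in a strip.** Put $\beta_s=\sigma m_s/v_s$, so that $\beta_1=1/(24\sigma)$. We claim that
$$\Big|\sum_s\beta_s(x_s-\mu_s)\Big|\lesssim1\qquad\text{for all }(x_0,x_1)\in J_0\times J_1.\tag{22}$$
Let $\tau_s^2=\hat v_s+(\hat\mu_s-\mu_s)^2\le1$. Then $\Gamma=\sum_s\sigma^2N_s\tau_s^2/v_s^2$. By (15), (16) and (20), $\sigma\sqrt{m_s}\,\tau_s/v_s\lesssim1$. Consequently,
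$$\Big|\sum_s\beta_s(\hat\mu_s-\mu_s)-\frac mn\sigma(\xi_0+\xi_1)\Big|\le\sum_s\frac{\sigma\tau_s}{v_s}\Big|m_s-\frac mnN_s\Big|\lesssim1,$$
and
$$\beta_s|J_s|\le\frac{C\sigma}{v_s}\big(\sqrt{m_s}\,\tau_s+1\big)\lesssim1 .$$
These bounds and (16) prove (22).

The strip in (22) depends on neither the sample nor $n$. For fixed $\psi$ and $J_0$, all possible intervals $J_1$ therefore lie in one interval of length $\lesssim\sigma$. Summing over the possible pairs $(J,J_1)$ gives
$$\sum_{(J,J_1)}|J_1|/\sigma\lesssim1.\tag{23}$$

**5. Small and large deviations.** Since $|J_0|\le C/\sqrt{m_0}$, (21) and (23) give $H_n\le Ce^{X_n}/\sqrt{m_0}$, uniformly in $\psi$. The terms with $X_n\le L/4$ thus contribute at most $Ce^{L/2}/\pi_0$ to (17). By Lemma A.3, the terms with $X_n>L$ contribute at most
$$T\,\mathbb P\Big(\max_{n\in I_m}X_n>L\Big)\le CTe^{-L/2}.$$
Both bounds are at most $C\sqrt{T/\pi_0}$.

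**6. The remaining deviations.** For fixed $\psi$, call a cell *active* if it is the cell of some sample as in Step 3 with $L/4<X_n\le L$. This defines a deterministic set of cells. Put
$$r(J_0)=1+\sqrt{m_0}\,|\theta(q_{J_0})-\theta(\mu_0)|.$$
The group-0 parts of $\sqrt q$ and $\sqrt P$ are planar vectors at angle $|\theta(q_{J_0})-\theta(\mu_0)|$, and the second has length $\sqrt{\pi_0}$. Their distance is at least $\sqrt{\pi_0}$ times the sine of that angle. Thus $\min\{\sqrt m,1/h\}\le C\sqrt m/r(J_0)$ in Lemma A.5.

By (21), Lemma A.5 and (23), the remaining terms with this $\psi$ contribute
$$\lesssim e^{-\psi/10}\sqrt{Tm}\ \sum_{J_0}\frac{|J_0|}{r(J_0)}\tag{24}$$
to (17), where $J_0$ ranges over the intervals that occur in active cells.

Group these intervals by $R\le r(J_0)<2R$, for $R=1,2,4,\dots$. By (18), the intervals of one group lie within distance $C(R\sqrt{v_0/m_0}+R^2/m_0)$ of $\mu_0$.

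The groups with $R^2>m_0v_0$ together add at most
$$C\sum_R\min\{1/R,\ R/m_0\}\le C/\sqrt{m_0}$$
to the sum in (24).

Each group with $R^2\le m_0v_0$ adds at most $C/\sqrt{m_0}$, so we count the nonempty ones. Take a sample witnessing an active cell in such a group. It has $|\hat\mu_0-\mu_0|\le CR\sqrt{v_0/m_0}$, so $\beta_0|\hat\mu_0-\mu_0|\le CR$. By (22), $|\hat\mu_1-\mu_1|\lesssim R\sigma$. Then (8) and (20) give
$$L/4<X_n\le\psi+\sum_s\frac{N_s(\hat\mu_s-\mu_s)^2}{v_s}\lesssim R^2 .$$
Conversely, (18) and (20) give
$$R^2\le C\big(1+m_0|\theta(\hat\mu_0)-\theta(\mu_0)|^2\big)\lesssim1+X_n\le2L .$$
Only $C\log(2\psi)$ dyadic values of $R$ satisfy both bounds.

The expression in (24) is therefore $\lesssim e^{-\psi/10}\sqrt{T/\pi_0}$. Summing over $\psi\ge1$ proves (17). ∎

*Proof of Lemma A.1.* We prove (11). It is trivial if $T\kappa^2<1$, so assume otherwise and now put $L=\log(eT\kappa^2)\ge1$. The following three ranges cover all $n\ge0$.

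**1. Sample sizes $n\le L/2$.** Let $k_s=N_s\hat\mu_s$. The posterior density of $\tilde\mu_0-\tilde\mu_1$ at zero is
$$\frac{(N_0+1)(N_1+1)}{n+1}\,\frac{\binom{N_0}{k_0}\binom{N_1}{k_1}}{\binom n{k_0+k_1}}\ge2^{-n}.$$
Lemma A.2 gives $B_n\le2^{n+1}/\kappa$, and (13) gives $p_n^{\rm acc}\ge\kappa F_n$. By (12),
$$\sum_{n\le L/2}\mathbb E[1/p_n]\le\kappa^{-2}\sum_{n\le L/2}(n+1)2^{n+1}\le C\kappa^{-2}e^{L/2}\le C\sqrt T/\kappa .$$

**2. Blocks with $L/4\le m\le4\kappa^{-2}$.** Put $\alpha=1+1/(m\kappa)$. By (13), for $n\in I_m$ and any $\omega\ge1$,
$$1/p_n\le\alpha F_n^{-1}B_n\le\omega\alpha^2F_n^{-2}+\omega^{-1}B_n^2 .$$
Lemmas A.6 and A.7 and the scaling rule for $[\cdot]_T$ give
$$\Big[\sum_{n\in I_m}1/p_n\Big]_T\le\frac{C\sqrt T}\kappa\,E_m,\qquad E_m=\frac{\sqrt\omega\,\alpha u}{(1+u)^3}+\frac1{\sqrt\omega},$$
where $u=\kappa\sqrt{m\ell}$ and $\ell=\log(e+T/(\omega\alpha^2m))$. Let $x=\kappa^2mL$. We choose $\omega$ in three cases.

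- If $m\kappa\le1$, take $\omega=(4m/L)^{1/4}$. Then $\ell\le C(L+\log m)$, so $\alpha u\le2\sqrt{\ell/m}\le C(L/m)^{1/4}$. Hence $E_m\le C(L/m)^{1/8}$.
- If $m\kappa>1$ and $x\le1$, take $\omega=x^{-1/4}$. Then $\alpha\le2$ and $u^2\le C\kappa^2m\big(L+\log\frac1{\kappa^2m}\big)\le C\sqrt x$. Hence $E_m\le Cx^{1/8}$.
- If $m\kappa>1$ and $x>1$, take $\omega=x\le4L$. Then $T/(\omega\alpha^2m)\ge e^{L-1}/(64L)$, so $\ell\ge cL$ and $u\ge c\sqrt x$. Hence $E_m\le Cx^{-1/2}$.

In each case the bounds form a geometric series over dyadic $m$, with sum at most $C$. These blocks contribute at most $C\sqrt T/\kappa$ in total.

**3. Blocks with $m>4\kappa^{-2}$.** We have $p_n\ge\Pi_n(\mathcal B(\kappa))$. By Lemma A.4, the terms with $p_n\ge1/2$ contribute at most
$$2\sum_n\mathbb E[1-p_n]\le C\kappa^{-2}\le C\sqrt T/\kappa .$$

For the other terms, let $X_n$ refer to the triples $(S,Z,Y)$, and put
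$$\bar X_n=1+X_n,\qquad r_0=n^{-1/2},\qquad r_1=5\sqrt{\bar X_n/n}.$$
Both $n\,d(\hat\rho,\rho)$ and $\sum_sN_sd(\hat\mu_s,\mu_s)$ are at most $X_n$. By (9), $n\pi_s\le2(N_s+1)\bar X_n$. Applying Lemma A.2 and (10) to each coordinate gives
$$\Pi_n(\mathcal B(r_0))\ge c\bar X_n^{-1}e^{-2\bar X_n}.$$
Lemma A.4 gives $\Pi_n(\mathcal B(r_1))\ge1/2$.

If $p_n<1/2$, then $2r_0<\kappa<r_1$. Thus $\kappa=(1-t)r_0+tr_1$ with $\kappa/(2r_1)\le t\le1$. The function $r\mapsto\Pi_n(\mathcal B(r))$ is log-concave by Prékopa's theorem. Therefore
$$p_n^{-1}\mathbb 1\{p_n<1/2\}\le C\bar X_n\exp\Big(2\bar X_n-\tfrac15\kappa\sqrt{m\bar X_n}\Big).$$

Use $\min\{T,w\}\le\sqrt{Tw}$, split according to $\bar X_n\in[j,j+1)$, and apply Lemma A.3. This gives
$$\begin{aligned}
\Big[\sum_{n\in I_m}p_n^{-1}\mathbb 1\{p_n<\tfrac12\}\Big]_T
&\le\sqrt{Tm}\ \mathbb E\max_{n\in I_m}\Big(p_n^{-1/2}\mathbb 1\{p_n<\tfrac12\}\Big)\\
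&\le C\sqrt{Tm}\sum_{j\ge1}j^5e^{-\kappa\sqrt{mj}/10}\\
&\le C\sqrt{Tm}\,e^{-\kappa\sqrt m/20}.
\end{aligned}$$
The sum over dyadic $m>4\kappa^{-2}$ is at most $C\sqrt T/\kappa$. This proves (11). ∎

### A.4 Matching Lower Bounds (Theorem 3)

Let $\pi_0=\pi_{\min}$, and let $Y$ be a fair coin independent of $S$. For $0\le\gamma\le\sqrt{\pi_{\min}}/8$, define an arm law $P_\gamma$ by
$$\mathbb P(Z=1\mid S=s,Y=y)=\mu_s+(2y-1)\gamma,\qquad\mu_0=\frac14+\frac\gamma{\sqrt{\pi_{\min}}},\quad\mu_1=\frac12 .$$
These laws share the distribution of $(S,Y)$, so any collection of them is a valid instance.

Under $P_\gamma$, the accuracy is $1/2+\gamma$ and the fairness gap is $1/4-\gamma/\sqrt{\pi_{\min}}$. The utility is therefore $U(\gamma)=U(0)+\Lambda\gamma$. All the conditional probabilities lie in $[1/4,5/8]$, which gives
$$D(P_0\|P_\gamma)\le\chi^2(P_0\|P_\gamma)\le\tfrac{16}3(4\gamma^2+\gamma^2)\le27\gamma^2.\tag{25}$$

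**1. Arbitrary policies.** We follow the testing argument of Auer et al. (2002). Take $\gamma=\frac1{16}\sqrt{N/T}$, which is admissible by the assumption on $T$. When every arm has law $P_0$, some arm $a$ has $\mathbb E[K_a(T)]\le T/N$. Change the law of that arm to $P_\gamma$.

By the chain rule and (25), the relative entropy from the first history to the second is at most $27\gamma^2T/N$. By Pinsker's inequality, their total variation distance is at most $1/4$. In the second instance, $\mathbb E[K_a(T)]\le3T/4$, so the regret is at least $\Lambda\gamma T/4=\Lambda\sqrt{NT}/64$.

**2. Algorithm 1.** By the first part, we may assume that $N$ exceeds a large universal constant. Take $\gamma=\frac1{70}\sqrt{N\log N/T}$, so that $3\gamma$ is admissible. Give arm 1 the law $P_\gamma$ and all other arms the law $P_0$. Put $y=U(2\gamma)$ and $n_0=\lceil4T/N\rceil\le5T/N$.

For an arm $a\ge2$, let
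$$V=\min\Big\{1,\ \frac1T\sum_{n<n_0}O_{a,n}(y)\Big\}.$$
This is a function of the first $n_0$ entries of its stream. If those entries had law $P_{3\gamma}$, Lemma A.1 with $\epsilon=\Lambda\gamma$ would give $\mathbb E_{3\gamma}V\le C/(\gamma\sqrt T)\le CN^{-1/2}$. By Cauchy–Schwarz, $V^2\le V$ and (25),
$$(\mathbb E_0V)^2\le(1+243\gamma^2)^{n_0}\,\mathbb E_{3\gamma}V\le N^{1/4}\cdot CN^{-1/2}.$$

In every round, at most $N/4$ arms have $n_0$ or more observations. At least $N/2$ suboptimal arms therefore have fewer. Summing (4) over $n<n_0$, capping each arm's count at $T$, and then summing over $a\ge2$ gives
$$\frac N2\,\mathbb E\,\mathrm{Low}(y)\le NT\,\mathbb E_0V,\qquad\text{so}\qquad\mathbb E\,\mathrm{Low}(y)\le CTN^{-1/8}.$$

If arm 1 is selected in a round that is not $y$-low, then $\tilde U_1\ge U_1+\Lambda\gamma$. By (7), the expected number of such selections is at most $C\mathcal L(\Lambda\gamma)\le CT/N$. For large $N$, it follows that $\mathbb E[K_1(T)]\le T/2$. The regret is then at least $\Lambda\gamma T/2=\Lambda\sqrt{NT\log N}/140$. ∎

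### A.5 Polynomial Regret on a Fixed Instance (Theorem 4)

Let $S$ be a fair coin, let $Y=S$, and fix $\epsilon\in(0,1)$. Arm 1 predicts with an independent fair coin, so $U_1=1/2$. Arm 2 has $\mu_{2,0}=1/2+\epsilon/3$ and $\mu_{2,1}=1/2$, so $U_2=1/2-\epsilon/2$.

Put $y=1/2-\epsilon$. By Lemma A.1, there is an integer $r\ge1$, independent of $T$, such that $\mathbb P(W_2(y)\le r/4)\ge1/2$.

For even $n$, let $\mathcal E$ be the event that the first $n+r$ predictions in the stream of arm 1 are wrong, and that exactly $n/2$ of its first $n$ cases come from each group. The correctness of arm 1 is independent of $S$, so
$$\mathbb P(\mathcal E)\ge\frac{2^{-n-r}}{n+1}.$$

Write $x=\tilde\rho_1$, $x_0=1-\tilde\mu_{1,0}$ and $x_1=\tilde\mu_{1,1}$. On $\mathcal E$, at every sample size in $[n,n+r]$, their posterior density is at most
$$(n+r+1)^3(1-x)^n(1-x_0)^{n/2}(1-x_1)^{n/2}.$$
We have $\tilde U_1\le x-\frac12(1-x_0-x_1)$. Hence $\tilde U_1\ge y$ implies $x+(x_0+x_1)/2\ge1-\epsilon$. By the weighted arithmetic–geometric mean inequality, this event has posterior probability at most
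$$(n+r+1)^3\Big(\frac{1+\epsilon}2\Big)^{2n}.$$
Choose the least even $n$ for which this bound is at most $1/(4T)$. Then
$$n=\frac{(1+o(1))\log T}{2\log(2/(1+\epsilon))}.$$

Condition on streams in $\mathcal E\cap\{W_2(y)\le r/4\}$. By independence, this set has probability at least $\mathbb P(\mathcal E)/2$. Each of the following then has conditional probability at least $3/4$:

- There are fewer than $r$ low rounds, by (4) and Markov's inequality.
- Arm 1 never draws $\tilde U_1\ge y$ before time $T$ while its sample size lies in $[n,n+r]$, by a union bound.

When both hold, every selection of arm 1 at those sample sizes occurs in a low round, so $K_1(T)<n+r$. Therefore
$$\mathbb E[R_\lambda(T)]\ge\frac\epsilon2\,(T-n-r)\,\frac{2^{-n-r}}{4(n+1)}=T^{\,1-\frac{\log2}{2\log(2/(1+\epsilon))}-o(1)}.$$
The exponent tends to $1/2$ as $\epsilon\to0$. Choosing $\epsilon$ small in terms of $\delta$ completes the proof. ∎
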